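# The Oracle Property in Binary Measurement Error Models with Instruments and an Unspecified First-Stage Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regularized instrumental variable estimator for generalized linear measurement error models is known to have the oracle property when the dimension is fixed and the first-stage error has a parametric density. We remove both assumptions for responses in $[0,1]$ and a class of links that contains the logit, probit and complementary log-log links. The numbers of error-prone predictors, error-free predictors and instruments may all exceed the sample size. Under sparsity, sub-exponential moment, identification and minimum signal conditions, a best-subset procedure selects the correct predictors. Suppose also that the active part of the model is fixed and that the instrument index has a regular density whose tails are not too light. Then the estimator agrees with its oracle version and is root-n asymptotically normal. For the logit link, the exponent in the tail condition is sharp. In particular, if the instrument is bounded, no estimator of the slope is root-n consistent throughout the model.

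**Keywords:** measurement error; instrumental variable; binary regression; variable selection; oracle property; moment problem

## 1. Introduction

Measurement error (ME) in the predictors of a regression model distorts both the estimated coefficients and the set of selected variables. Instrumental variables (IV) can correct this without replicates or a known ME covariance matrix. In nonlinear models, however, the correction depends on the distribution of the first-stage error $U$, the part of the latent predictors that the instruments do not explain.

Xue and Wang (2024) penalized a loss function built from two conditional moments. Their Theorems 1 and 2 show that some local minimizer is root-n consistent and has the oracle property. They assume a fixed dimension and a correctly specified parametric density for $U$, and they leave the case of many mismeasured predictors open. With the identity or log link, the law of $U$ only shifts the intercept in the regression of the response on the instruments. With a binary response it changes the shape of that regression, so the parametric assumption matters.

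Schennach (2007) and Wang and Hsiao (2011) are the closest works that leave the law of $U$ unspecified. They eliminate it by Fourier transforms and give sufficient conditions for root-n estimation in fixed dimension, without variable selection. Buzas (1997), Huang and Wang (2001) and Xu et al. (2015) use more structure on the ME than a zero conditional mean, while Evdokimov and Zeleneev (2023) let its variance shrink. Fan and Liao (2014) and Lin et al. (2015) treat high-dimensional endogeneity, but not a latent predictor inside a nonlinear link.

In this paper, we obtain the oracle property with an unspecified law of $U$ and with the logarithm of the dimension as large as $n^{1/5}$. The result concerns responses in $[0,1]$, sparse coefficients and a fixed active submodel, and it requires a lower bound on the tails of the instrument index. We then show that some such bound is necessary for the logit link, and we determine its critical exponent. To our knowledge, neither result has been obtained before.

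The rest of the paper is arranged as follows. Section 2 gives the estimator and its asymptotic properties. Section 3 treats the logistic model, Section 4 gives examples and Section 5 concludes. The assumptions and proofs are in Appendix A.

## 2. The Model and Estimation Method

Let $X\in\mathbb R^d$ contain all predictors, and let $D\in\mathbb R^m$ contain the instruments and the error-free predictors. We observe an iid sample of $(Y,X^*,D)$, where $0\le Y\le1$ and

$$E(Y\mid X,X^*,D)=g(\alpha_0+\beta_0^TX),\tag{1}$$

$$X^*=X+\delta,\qquad E(\delta\mid X,D)=0,\tag{2}$$

$$X=\Pi D+U,\qquad E(U)=0,\quad U\text{ independent of }D.\tag{3}$$

The model of Xue and Wang (2024) corresponds to $D=(W^T,Z^T)^T$ and $\Pi=\mathrm{diag}(\Gamma,I)$, with $U_j=\delta_j=0$ for the error-free predictors $Z$. Here $U$ need not have a density, and $\delta$ need not be independent of $X$.

Denote

$$b_0=\|\Pi^T\beta_0\|,\quad \gamma_0=\beta_0/b_0,\quad\theta_0=\Pi^T\gamma_0,\quad T=\theta_0^TD,\quad V=\gamma_0^TU.$$

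We call $T$ the instrument index. The parameter $\xi=(\alpha,b)$ ranges over $\Xi=[-\alpha_1,\alpha_1]\times[b_1,b_2]$, where $b_1>0$. With $R=(Y,Y\gamma_0^TX^*)^T$, Equations (1)–(3) give $E(R\mid D)=\mu(T)$, where $\mu=(H,K)^T$ and

$$H(\tau)=E\,g\{\alpha_0+b_0(\tau+V)\},\qquad K(\tau)=E\,[(\tau+V)g\{\alpha_0+b_0(\tau+V)\}].\tag{4}$$

We first select variables, using $H$ alone. Let $s$ bound the number of non-zero entries of $\beta_0$, and let $k$ bound that of each row of $\Pi$. Let $\mathcal H$ be the class of functions

$$h(\tau)=\int g\{\alpha+b(\tau+v)\}\,dF(v),\qquad(\alpha,b)\in\Xi,$$

where $F$ is any distribution with $\int v^2dF\le v_1$. Write $[\tau]$ for the point of $[-\log^2n,\log^2n]$ nearest to $\tau$.

**Step 1.** Let $(\tilde\theta,\tilde h)$ minimize $\sum_i\{Y_i-h([\theta^TD_i])\}^2$ over $h\in\mathcal H$ and $sk$-sparse unit vectors $\theta$. Let the $j$th row of $\tilde\Pi$ be the best $k$-sparse least squares fit of $X_j^*$ on $D$. Let $\tilde\gamma$ minimize $\|\tilde\theta-\tilde\Pi^T\gamma\|$ over $s$-sparse $\gamma$. For a threshold $\lambda_n$, put

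$$\hat J=\{j:|\tilde\gamma_j|>\lambda_n\},\qquad\hat S=\{l:|\tilde\Pi_{jl}|>\lambda_n\text{ for some }j\in\hat J\}.$$

These sets estimate $J=\{j:\beta_{0j}\ne0\}$ and $S=\{l:\Pi_{jl}\neq0\text{ for some }j\in J\}$. The first fit is a sparse single-index regression, as in Alquier and Biau (2013), Radchenko (2015) and Dai et al. (2022). Define

$$r_n^2=\{sk\log(dmn)+\log^4n\}/n.$$

**Theorem 1.** *Under Assumptions A1–A4 in Appendix A, $\|\tilde\theta-\theta_0\|+\|\tilde\gamma-\gamma_0\|=O_p(r_n)$. If also $\lambda_n/r_n\to\infty$ and $\min_{j\in J}|\beta_{0j}|\ge2b_2\lambda_n$, then $P(\hat J=J)\to1$.*

Theorem 1 allows $s$ and $k$ to grow, and it needs no lower bound on the tails of $T$.

It remains to estimate the intercept and the scale. Following the idea of Schennach (2007) and Wang and Hsiao (2011), we eliminate the law of $V$ in the frequency domain. Let $\phi$ be the characteristic function of the distribution function $g$. Assumption A1 requires $Q\phi'=P\phi$ for entire functions $P,Q$ of order at most one. It holds for the three usual links:

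| Link | $\phi(\omega)$ | $Q(\omega)$ | $P(\omega)$ |
|---|---|---|---|
| Logit | $\pi\omega/\sinh\pi\omega$ | $1/\phi(\omega)$ | $-Q'(\omega)$ |
| Probit | $e^{-\omega^2/2}$ | $1$ | $-\omega$ |
| Complementary log-log | $\Gamma(1+i\omega)$ | $1/\phi(\omega)$ | $-Q'(\omega)$ |

Let $p_-$ be a lower bound for the density of the index. We allow two forms of $p_-$, each paired with a window function $w$.

- **(i)** For any link satisfying A1, $p_-(\tau)=c\exp(-|\tau|^a)$ with some $a>0$. Take $w(\tau)=\exp(-\tau^{2r})$, where $r$ is an integer and $2r>a$.
- **(ii)** For the logit link, $p_-(\tau)=c\exp(-Be^{a|\tau|})$ with $0<a<b_1/2$. Take $w(\tau)=\exp\{-\cosh(a'\tau)\}$, where $a<a'<b_1/2$.

With $\hat w(\omega)=\int e^{-i\omega\tau}w(\tau)d\tau$, define the real functions

$$\begin{pmatrix}w_1(\tau)\\ w_2(\tau)\end{pmatrix}=\frac1{2\pi}\int e^{i\omega\tau}\begin{pmatrix}Q(\omega/b)\\ b^{-1}\{-iP(\omega/b)-\alpha Q(\omega/b)\}\end{pmatrix}\hat w(\omega)\,d\omega.\tag{5}$$

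Put $A(\tau;\xi)=(w_1-w_2',\,w_1')^T(\tau)$ and

$$\Psi(x,\xi)=\int A(\tau-x;\xi)^T\mu(\tau)\,d\tau,\qquad|x|\le1.\tag{6}$$

Lemma A1 shows that $\Psi(\cdot,\xi)$ vanishes if and only if $\xi=\xi_0$, whatever the law of $V$.

From now on, retain only the coordinates $\hat J$ of $X^*$ and $\hat S$ of $D$. Split the sample into a block $I_0$ of size about $n/\log n$ and blocks $I_1,I_2$ of common size $N$. Partition $\mathbb R$ into bins of length $\eta=n^{-3/5}$.

**Step 2.** Repeat the single-index fit of Step 1 on $I_0$, over all unit vectors, to obtain $(\theta^\dagger,h^\dagger)$.

**Step 3.** On $I_1$, bin the values $t_i=\theta^{\dagger T}D_i$. Let $\bar D_i$ be the mean of $D$ in the bin of observation $i$, and let $D_i^c=D_i-\bar D_i$. Put

$$\hat M=\frac1N\sum_{I_1}h^{\dagger\prime}(t_i)D_i^cD_i^{cT}+\theta^\dagger\theta^{\dagger T},\qquad\hat\theta=\theta^\dagger+\hat M^{-1}\frac1N\sum_{I_1}D_i^cY_i.$$

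Estimate $\Pi$ by least squares on $I_1$, and set $\hat\gamma=(\hat\Pi\hat\Pi^T)^{-1}\hat\Pi\hat\theta$.

**Step 4.** On $I_2$, bin the values $t_i=\hat\theta^TD_i$. Let $n_i$ be the number of observations in the bin of observation $i$. Let $(\hat\alpha,\hat b)$ minimize $\int_{-1}^1\hat\Psi(x,\xi)^2dx$ over $\Xi$, where

$$\hat\Psi(x,\xi)=\sum_{I_2}\frac{\eta}{n_i}A(t_i-x;\xi)^T\begin{pmatrix}Y_i\\Y_i\hat\gamma^TX_i^*\end{pmatrix}.\tag{7}$$

**Step 5.** Repeat Steps 3 and 4 with $I_1$ and $I_2$ interchanged, and average the two values of $(\hat\alpha,\hat b\hat\gamma)$. Set all unselected coefficients to zero. This defines $\hat\psi=(\hat\alpha,\hat\beta^T)^T$. If a step is undefined, set $\hat\psi=0$.

Step 3 combines differencing (Yatchew 1997) with a single-index score (Balabdaoui et al. 2019). The weights in (7) are a binned analogue of those of Lewbel and Schennach (2007), and Step 5 is cross-fitting (Chernozhukov et al. 2018). The *oracle estimator* is obtained from Steps 2–5 with $(J,S)$ in place of $(\hat J,\hat S)$.

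To state the limit, restrict all vectors and matrices to $J$ and $S$, and write $\psi_J=(\alpha,\beta_J^T)^T$. Let $p$ be the density of $T$, and denote

$$e=R-\mu(T),\qquad\zeta=D-E(D\mid T),\qquad M=E\{H'(T)\zeta\zeta^T\}+\theta_0\theta_0^T,$$

$$A_x(\tau)=A(\tau-x;\xi_0)/p(\tau),\qquad G(x)=\partial_\xi\Psi(x,\xi_0).$$

Further, let

$$\iota_\theta=M^{-1}\zeta e_1,\qquad\iota_\gamma=(\Pi\Pi^T)^{-1}\Pi\{\iota_\theta-(EDD^T)^{-1}D(\gamma_0^TX^*-T)\},$$

$$\chi(x)=A_x(T)^Te-E\{A_x(T)^T\mu'(T)D^T\}\iota_\theta+E\{A_{x,2}(T)YX^{*T}\}\iota_\gamma,$$

$$\begin{pmatrix}\iota_\alpha\\\iota_b\end{pmatrix}=-\Big(\int_{-1}^1GG^Tdx\Big)^{-1}\int_{-1}^1G\chi\,dx,\qquad\iota=\begin{pmatrix}\iota_\alpha\\\gamma_0\iota_b+b_0\iota_\gamma\end{pmatrix}.$$

**Theorem 2.** *Under Assumptions A1–A5, suppose that $\lambda_n\to0$ and $\lambda_n/r_n\to\infty$. Then*

*(a) with probability approaching 1, $\hat\beta_{J^c}=0$ and $\hat\psi$ equals the oracle estimator;*

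*(b) $\sqrt n(\hat\psi_J-\psi_{0J})=n^{-1/2}\sum_{i=1}^n\iota_i+o_p(1)\xrightarrow{d}N(0,E\iota\iota^T)$.*

The density of the index is only required to be continuous, bounded and at least $p_-$. No derivative of it is assumed.

## 3. Logistic ME Model

We now show that the exponent $1/2$ in case (ii) cannot be increased. One predictor suffices for this purpose. Fix $0<b_1<b_2$. Let $\mathcal M$ be the set of pairs $(\beta,f)$ such that $\beta\in[b_1,b_2]$, $f$ is continuous on $[-1,1]$, and

$$1/4\le f\le1,\qquad\int f(u)du=1,\qquad\int uf(u)du=0.$$

Let the instrument $W$ have a known law, and let $U$ be independent of $W$ with density $f$. With the logit link $g$, put

$$X=W+U,\qquad Y\mid W,U\sim\mathrm{Bernoulli}\{g(\beta X)\},\qquad X^*=W+U^*,\tag{8}$$

where $P(U^*=\pm2\mid W,U,Y)=(2\pm U)/4$. This is a special case of (1)–(3), with $\alpha_0$ and $\Pi$ known and $|\delta|\le3$.

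**Theorem 3.** *Suppose that, for some $c>0$,*

$$E\exp(ce^{b_2W/2})<\infty\quad\text{or}\quad E\exp(ce^{-b_2W/2})<\infty.\tag{9}$$

*Then, for every sequence of estimators $\hat\beta_n$, there is a fixed $(\beta,f)\in\mathcal M$ under which $\sqrt n(\hat\beta_n-\beta)$ is not bounded in probability.*

The theorem covers every estimator, not only those based on the moments (4). Condition (9) holds whenever $W$ is bounded on one side. For such instruments, root-n consistency cannot survive the removal of the parametric assumption on $U$.

The proof uses the ME allowed by (2), which may depend on $X$. It shows that the information for $\beta$ is zero, in the spirit of Chamberlain (1986) and Khan and Tamer (2010). The exponent $1/2$ comes from Hardy's condition for the Stieltjes moment problem (see Stoyanov and Lin 2013).

## 4. Examples

**Example 1.** Let $D$ be centered normal, with covariance eigenvalues bounded away from zero and infinity. Then the conditions on $D$ in A2 and A3 hold. The density conditions in A5 hold in case (i) with $a=3$. If the remaining conditions hold, Theorem 2 applies to all three links in the table, even when $U$ is skewed, multimodal or discrete.

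**Example 2.** In (8), let $W$ be the logarithm of a standard exponential variable, so that its density is $\exp(\tau-e^\tau)$.

If $b_1>2$, enlarge $[b_1,b_2]$ slightly and take $a$ slightly above 1 in case (ii). Theorem 2 then gives a root-n asymptotically normal estimator at every point of $\mathcal M$.

If $b_2\le2$, then $E\exp(ce^{b_2W/2})<\infty$ for $c<1$. By Theorem 3, no estimator is root-n consistent throughout $\mathcal M$. Thus the boundary for this instrument is exactly at slope 2.

## 5. Conclusions and Discussion

For the usual binary links, the oracle property requires neither a parametric first-stage distribution nor a fixed number of candidate variables. The price is a condition on the tails of the instrument index. For the logit link this condition allows doubly exponential decay, and its exponent is sharp.

The results do not contain those of Xue and Wang (2024) in every respect. We assume a bounded response, a non-zero slope vector, sub-exponential variables and, for Theorem 2, a continuously distributed index. Step 1 is a nonconvex best-subset problem, and we do not claim that it can be solved in polynomial time. The normal limit is proved for a fixed active submodel, and we do not claim efficiency. The best attainable rate under (9) remains open.

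## Appendix A

Constants $c,C>0$ do not depend on $n$ and may change from line to line. We write $P_n$ for a sample average.

**Assumption A1.** The link $g$ is a distribution function with finite variance and $g'>0$. It has a bounded holomorphic extension to a strip around $\mathbb R$. Its characteristic function satisfies $Q\phi'=P\phi$ on $\mathbb R$, where $P,Q$ are entire of order at most one, $Q(0)\neq0$, and $Q(-\omega)=\overline{Q(\omega)}$ and $P(-\omega)=-\overline{P(\omega)}$ for real $\omega$.

**Assumption A2.** The point $\xi_0$ is interior to $\Xi$, and $EV^2\le v_1$, where $\Xi$ and $v_1$ are fixed and known. The vector $\beta_0$ is $s$-sparse and the rows of $\Pi$ are $k$-sparse, for known bounds $s,k$. The variables $U_j+\delta_j$ and $u^TD$, $\|u\|=1$, have sub-exponential norms at most $C$.

**Assumption A3.** For $2s$-sparse $v$, $\|\Pi^Tv\|\ge c\|v\|$. For $2sk$-sparse $u$, $\mathrm{Var}(u^TD)\ge c\|u\|^2$. If also $u^T\theta_0=0$, then $E\,\mathrm{Var}(u^TD\mid T)\ge c\|u\|^2$.

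**Assumption A4.** $\log(dm)=O(n^{1/5})$ and $r_n\to0$.

**Assumption A5.** The sets $J,S$, the values $\alpha_0,\beta_{0J},\Pi_{JS}$ and the law of $(Y,X_J,X_J^*,D_S)$ do not depend on $n$. For $\theta$ in a neighbourhood of $\theta_{0S}$, the variable $\theta^TD_S$ has a density $p_\theta$ with $p_-\le p_\theta\le C$. Here $p_-$ is as in case (i) or (ii), and $w$ is the corresponding window. Both $p_\theta(\tau)$ and $E(D_S\mid\theta^TD_S=\tau)$ are continuous in $(\theta,\tau)$.

**Lemma A1.** *Suppose that A1 and A2 hold, and let $p_-,w$ be as in case (i) or (ii).*

*(a) The function $A$ and each fixed derivative of it in $(\tau,\xi)$, evaluated at $(\tau+y;\xi)$, are bounded by $Cp_-(\tau)^4$ for $|y|\le2$ and $\xi\in\Xi$.*

*(b) $\Psi(\cdot,\xi)=0$ on $[-1,1]$ if and only if $\xi=\xi_0$, and $\int_{-1}^1GG^Tdx$ is non-singular.*

**Proof.** (a) In case (i), put $\varrho=2r/(2r-1)>1$. We have $\mathrm{Re}(\tau+iu)^{2r}\ge\tau^{2r}/2-Cu^{2r}$. Shifting the contour in the definition of $\hat w$ to height $u=-c\,\mathrm{sgn}(\omega)|\omega|^{\varrho-1}$, with $c$ small, gives

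$$|\hat w(\omega+iy)|\le C\exp(-c|\omega|^\varrho+C|y|^\varrho).$$

Multiplication by the entire functions in (5), by their derivatives or by polynomials preserves this bound, because their order is less than $\varrho$. Now shift the contour in (5) to height $y=c\,\mathrm{sgn}(\tau)|\tau|^{2r-1}$. This bounds $w_1,w_2$ and their derivatives by $C\exp(-c\tau^{2r})$, which suffices since $2r>a$.

In case (ii), choose $y_0$ with $\pi/b_1<y_0<\pi/(2a')$. On $|\mathrm{Im}\,z|\le y_0$ we have $|w(z)|\le\exp(-ce^{a'|\mathrm{Re}\,z|})$. Hence $|\hat w(\omega)|\le Ce^{-y_0|\omega|}$. Since $Q(\omega)=\frac12\int_{-1}^1e^{\pi u\omega}du$ and $P=-Q'$, both $w_1$ and $w_2$ are integrals of $w(\tau-i\pi u/b)$ over $|u|\le1$, against bounded weights that are smooth in $\xi$. Cauchy's estimates bound them and their derivatives by $C\exp(-ce^{a'|\tau|})$, which suffices since $a'>a$.

In both cases the integrands in (5), and their $\xi$-derivatives, decay exponentially on the real line.

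(b) Let $\phi_\xi(\omega)=e^{-i\omega\alpha/b}\phi(\omega/b)$. This is the characteristic function of the density $f_\xi(y)=bg'(\alpha+by)$. By (4),

$$H'(\tau)=Ef_{\xi_0}(\tau+V),\qquad K'(\tau)-H(\tau)=E\{(\tau+V)f_{\xi_0}(\tau+V)\}.$$

Their integrals against $e^{i\omega\tau}$ are $\phi_{\xi_0}(\omega)Ee^{-i\omega V}$ and $-i\phi_{\xi_0}'(\omega)Ee^{-i\omega V}$. Integrating (6) by parts gives

$$\Psi(x,\xi)=\int\{w_2(\tau-x)H'-w_1(\tau-x)(K'-H)\}d\tau=\frac1{2\pi}\int e^{-i\omega x}\hat w(\omega)\,Ee^{-i\omega V}\Lambda_\xi(\omega)\,d\omega,$$

where

$$\Lambda_\xi(\omega)=b^{-1}\{-iP(\omega/b)-\alpha Q(\omega/b)\}\phi_{\xi_0}(\omega)+iQ(\omega/b)\phi_{\xi_0}'(\omega).$$

The identity $Q\phi'=P\phi$ gives $\Lambda_{\xi_0}\equiv0$, so $\Psi(\cdot,\xi_0)=0$.

Near $\omega=0$ we have $\Lambda_\xi=Q(\omega/b)\phi_{\xi_0}(\kappa_\xi-\kappa_{\xi_0})$. Here $\kappa_\xi=-i\phi_\xi'/\phi_\xi$ is analytic near zero, and

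$$\kappa_\xi(\omega)=(m_g-\alpha)/b+i\omega\sigma_g^2/b^2+O(\omega^2),\tag{A1}$$

with $m_g,\sigma_g^2$ the mean and variance of $g$. By the exponential decay, $\Psi$ is analytic in $x$. If it vanishes on $[-1,1]$, then it vanishes on $\mathbb R$, and so its Fourier transform is zero. All factors other than $\kappa_\xi-\kappa_{\xi_0}$ are non-zero near the origin. Hence (A1) gives $\xi=\xi_0$.

In the same way, $u^TG=0$ on $[-1,1]$ implies $u^T\partial_\xi\kappa_\xi=0$ near $\omega=0$, at $\xi=\xi_0$. The two coefficients in (A1) have a non-singular Jacobian in $\xi$, so $u=0$. □

**Lemma A2.** *Under A1–A4, let $\tilde f(D)=\tilde h([\tilde\theta^TD])$. Then $\|\tilde f-H(T)\|_{L^2}=O_p(r_n)$ and $\|\tilde\theta-\theta_0\|=O_p(r_n)$, where the $L^2$ norm is taken over a new $D$.*

**Proof.** The members of $\mathcal H$ are holomorphic and uniformly bounded on a common strip, so their first two derivatives are uniformly bounded on $\mathbb R$. By Chebyshev's inequality for $F$, their first derivatives are uniformly bounded away from zero on each compact set.

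Cover $[-\log^2n,\log^2n]$ by $O(\log^2n)$ intervals of small fixed length. On each, a Taylor polynomial of degree $O(\log n)$ approximates $h\in\mathcal H$ within $1/n$. Rounding its coefficients shows that $\mathcal H$ has a uniform $C/n$-net on this range with log-cardinality $O(\log^4n)$.

The $2sk$-sparse unit vectors have an $n^{-2}$-net, constructed support by support, with log-cardinality $O\{sk\log(mn)\}$. Since $\max_{i,l}|D_{il}|=O_p\{\log(mn)\}$, passing to the nearest net points changes $h([\theta^TD])$ by $O_p(1/n)$, both on the sample and in $L^2$.

For $0\le f\le1$, put $Z_f=(Y-f)^2-\{Y-H(T)\}^2$. Then $|Z_f|\le1$, $EZ_f=\|f-H(T)\|_{L^2}^2$ and $EZ_f^2\le4EZ_f$. Bernstein's inequality and a union bound give

$$EZ_f\le2P_nZ_f+Cr_n^2$$

throughout the net, with probability approaching 1. Moreover, $P_nZ_{\tilde f}\le0$ on the event $\max_i|T_i|\le\log^2n$, whose probability tends to 1. The first claim follows.

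Write $\tilde\theta=\theta_0\cos\varphi+u\sin\varphi$, where $0\le\varphi\le\pi$ and $u$ is a $2sk$-sparse unit vector orthogonal to $\theta_0$. If $\sin\varphi=0$, omit $u$. Let $y=u^TD$, and let $y'$ be a conditionally independent copy of $y$ given $T$. For fixed $L$ and large $n$,

$$\|\tilde f-H(T)\|_{L^2}^2\ge E\,\mathrm{Var}(\tilde f\mid T)\ge c_L\sin^2\varphi\;E\big[(y-y')^2\mathbf 1\{|T|,|y|,|y'|\le L\}\big].$$

By A3 and the bounded fourth moments, the last expectation is at least $c$ when $L$ is large. Hence $\sin\varphi=O_p(r_n)$.

The same argument with two independent copies of $T$ gives $\mathrm{Var}\,H(T)\ge c$. If $\cos\varphi\le0$, then $\tilde h([T\cos\varphi])$ is non-increasing in $T$. Its covariance with $H(T)$ is then non-positive, so $\|\tilde f-H(T)\|_{L^2}\ge c-C\sin\varphi$. This event has probability tending to zero. Off it, $\|\tilde\theta-\theta_0\|\le\sqrt2\sin\varphi$. □

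**Proof of Theorem 1.** For a non-negative variable $Z$,

$$P(P_nZ\le EZ/2)\le\exp\{-n(EZ)^2/(8EZ^2)\}.$$

Apply this to $Z=(u^TD)^2$ on the net of sparse vectors above. With probability approaching 1, $P_n(u^TD)^2\ge c\|u\|^2$ for all $2sk$-sparse $u$.

Put $\ell_n=\log(dmn)$. The products $D_l(U_j+\delta_j)$ have mean zero. Truncating them at $C\ell_n^2$ and applying Bernstein's inequality gives

$$\max_{j,l}|P_nD_l(U_j+\delta_j)|=O_p(\sqrt{\ell_n/n}+\ell_n^3/n)=O_p(\sqrt{\ell_n/n}),$$

by A4. Comparing the least squares criteria at $\tilde\Pi_j$ and $\Pi_j$ now yields

$$\max_j\|\tilde\Pi_j-\Pi_j\|=O_p(\sqrt{k\ell_n/n}).\tag{A2}$$

Thus $\|(\tilde\Pi-\Pi)^Tv\|=O_p(r_n)\|v\|$, uniformly over $2s$-sparse $v$. Also $\|\gamma_0\|\le C$ by A3. With probability approaching 1,

$$c\|\tilde\gamma-\gamma_0\|\le\|\tilde\Pi^T(\tilde\gamma-\gamma_0)\|\le2\|\tilde\theta-\tilde\Pi^T\gamma_0\|=O_p(r_n).$$

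Finally, $|\gamma_{0j}|\ge2\lambda_n$ on $J$, so thresholding recovers $J$. □

In Lemma A3 and the proof of Theorem 2b, all vectors are restricted to $J$ and $S$. Suprema are over $|x|\le1$ and $\xi\in\Xi$. A bin is called *central* if $p_-\ge n^{-1/5}$ on it.

**Lemma A3.** *Assume A1–A5. Let $\theta_n$ be independent of a block of size $N$, with $\|\theta_n-\theta_0\|=O_p(n^{-2/5})$, and bin $t_i=\theta_n^TD_i$. Put $a_i=(N\eta/n_i)A(t_i-x;\xi)$ in central bins and $a_i=0$ otherwise. Then*

*(a) $N^{-1}\sum_i\|D_i^c-\zeta_i\|^2=o_p(1)$;*

*(b) $\max_i\sup\|a_i\|=O_p(1)$ and $N^{-1}\sum_i\sup\|a_i-A(T_i-x;\xi)/p(T_i)\|^2=o_p(1)$;*

*(c) the sum of $(\eta/n_i)\sup\|A(t_i-x;\xi)\|$ over observations in non-central bins is $O(n^{-3/5})$;*

*(d) $\sup|N^{-1}\sum_ia_i^T\mu(t_i)-\Psi(x,\xi)|=O_p(n^{-3/5})$.*

*Parts (b) and (c) also hold with $\partial_\xi A$ in place of $A$.*

**Proof.** Condition on $\theta_n$, which lies in the neighbourhood of A5 with probability approaching 1. Each central bin has probability at least $n^{-4/5}$. There are therefore at most $n^{4/5}$ of them, and each has expected count at least $cn^{1/5}$. Chernoff's inequality gives, uniformly over central bins,

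$$n_i/(N\eta)=\{1+o_p(1)\}\,\bar p_i,\tag{A3}$$

where $\bar p_i$ is the average of $p_{\theta_n}$ over the bin. Also $\max_i|t_i-T_i|=o_p(1)$.

(a) Fix $L$ and consider first the bins that meet $[-L,L]$. Given all the $t_i$, the $D_i$ are independent. By the continuity in A5, the conditional mean of $\bar D_i$ differs from $E(D_i\mid T_i)$ by $o_p(1)$, uniformly over these bins. The conditional variances contribute at most $N^{-1}\sum_iE(\|D_i\|^2\mid t_i)/n_i=o_p(1)$, summed over these bins.

By Jensen's inequality, the other bins contribute at most

$$2N^{-1}\sum_i\{\|D_i\|^2+\|E(D_i\mid T_i)\|^2\}\mathbf 1\{|t_i|>L\}.$$

This is arbitrarily small in probability when $L$ is large.

(b) Lemma A1(a) and (A3) show that $a_i$ is uniformly $O_p(1)$. The ratio $A(\tau-x;\xi)/p(\tau)$ is also bounded. On $|t_i|\le L$, the difference tends to zero uniformly, by (A3) and continuity. The fraction of remaining observations is small when $L$ is large.

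(c) A non-central bin $\mathcal B$ contributes at most $C\eta(\inf_{\mathcal B}p_-)^4\le Cn^{-3/5}\int_{\mathcal B}p_-$. Sum over the bins.

(d) By (4), $\mu,\mu',\mu''$ are $O(1+|\tau|)$. By (A3), all central bins are occupied with probability approaching 1. Each contributes $\eta$ times an average of $A^T\mu$ over points of that bin. By Lemma A1(a), the total error relative to the integral over the central bins is $O(\eta)\int(1+|\tau|)p_-$. As in (c), the integral over the other bins is $O(n^{-3/5})$. □

**Proof of Theorem 2a.** The non-zero entries of $\beta_0$ and $\Pi_{JS}$ are fixed, and $\lambda_n\to0$. Theorem 1 and (A2) give $P(\hat J=J,\hat S=S)\to1$. On this event the two estimators coincide. □

**Proof of Theorem 2b.** By part (a), it suffices to study the oracle estimator.

*The pilot.* Put $\Delta=\theta_0-\theta^\dagger$ and $f=h^\dagger-H$. Lemma A2, applied to $I_0$, and the Lipschitz property of $h^\dagger$ give

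$$\|\Delta\|^2+Ef(T)^2=O_p(n^{-1}\log^5n).\tag{A4}$$

Here and in the next paragraph, expectations and probabilities are conditional on $I_0$.

We also need a rate for $f'$. Let $C_0$ bound $|f''|$, and cover $[-\log^2n,\log^2n]$ by intervals of length $\epsilon=n^{-1/10}$. If $|f'|>2C_0\epsilon$ somewhere in an interval, then $f'$ has constant sign and $|f'|>C_0\epsilon$ throughout it. The part of that interval where $|f|\le\epsilon^3$ then has length at most $2\epsilon^2/C_0$. Since $p$ is bounded,

$$P\{|f'(T)|>2C_0\epsilon\}\le C\epsilon\log^2n+\epsilon^{-6}Ef(T)^2+P(|T|>\log^2n).$$

Since $f'$ is bounded, it follows that

$$E|f'(T)|=O_p(n^{-1/10}\log^2n).\tag{A5}$$

*The direction.* On $I_1$, write

$$Y_i=H(t_i)+H'(t_i)D_i^T\Delta+e_{1i}+O(\|\Delta\|^2\|D_i\|^2).$$

The $D_i^c$ sum to zero in each bin, and $H$ and $H'$ vary by $O(\eta)$ within a bin. Therefore

$$N^{-1}\sum D_i^cH(t_i)=O_p(\eta),\qquad N^{-1}\sum D_i^cH'(t_i)\bar D_i^T=O_p(\eta).$$

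Let $M_n$ be $\hat M$ with $H'$ in place of $h^{\dagger\prime}$. Since $\theta^{\dagger T}\Delta=-\|\Delta\|^2/2$, we obtain

$$N^{-1}\sum D_i^cY_i=N^{-1}\sum D_i^ce_{1i}+M_n\Delta+o_p(n^{-1/2}).$$

By (A4), (A5) and $\max_i\|D_i\|=O_p(\log n)$, we have $\hat M-M_n=O_p(n^{-1/10}\log^4n)$. Hence $(\hat M-M_n)\Delta=o_p(n^{-1/2})$.

Lemma A3(a) gives $M_n\to M$ in probability, and $M$ is non-singular by A3 and $H'>0$. Given $I_0$ and the $D_i$, the errors $e_{1i}$ are independent, centered and bounded. The same lemma therefore allows $D_i^c$ to be replaced by $\zeta_i$ in the noise term. Thus

$$\hat\theta-\theta_0=N^{-1}\sum_{I_1}\iota_{\theta i}+o_p(n^{-1/2}).$$

Next,

$$\hat\gamma-\gamma_0=(\hat\Pi\hat\Pi^T)^{-1}\hat\Pi\{\hat\theta-\theta_0-(\hat\Pi-\Pi)^T\gamma_0\}.$$

The usual least squares expansion of $\hat\Pi$ gives $\hat\gamma-\gamma_0=N^{-1}\sum_{I_1}\iota_{\gamma i}+o_p(n^{-1/2})$.

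*The intercept and scale.* Apply Lemma A3 on $I_2$ with $\theta_n=\hat\theta$. Since $\max_i\|X_i^*\|=O_p(\log n)$, the non-central bins contribute $o_p(n^{-1/2})$ to $\hat\Psi$ and $\partial_\xi\hat\Psi$. By Lemma A3(b) and the uniform law of large numbers, $\hat\Psi$ converges uniformly in probability to

$$E\{A(T-x;\xi)^TR/p(T)\}=\Psi(x,\xi).$$

Likewise, $\partial_\xi\hat\Psi$ converges uniformly to $\partial_\xi\Psi$. Lemma A1(b) and the compactness of $\Xi$ show that $\hat\xi$ is consistent.

At $\xi_0$, up to $o_p(n^{-1/2})$, the function $\hat\Psi$ equals

$$\frac1N\sum a_i^T\mu(t_i)+\frac1N\sum a_i^Te_i+\frac1N\sum a_i^T\{\mu(T_i)-\mu(t_i)\}+\frac1N\sum a_{i,2}Y_iX_i^{*T}(\hat\gamma-\gamma_0).$$

The first term is $O_p(n^{-3/5})$, by Lemma A3(d) and $\Psi(\cdot,\xi_0)=0$.

In the second term, replace $a_i$ by $A_x(T_i)$. Given $I_0$, $I_1$ and the $D_i$, the squared $L^2[-1,1]$ norm of the resulting error has expectation at most

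$$2N^{-2}\sum\sup_x\|a_i-A_x(T_i)\|^2E(\|e_i\|^2\mid D_i).$$

This is $o_p(n^{-1})$, by Lemma A3(b) and $E\|e\|^2<\infty$.

A Taylor expansion, Lemma A3(b) and the uniform law of large numbers handle the last two terms. In $L^2[-1,1]$ we obtain

$$\begin{aligned}\hat\Psi(x,\xi_0)={}&N^{-1}\sum_{I_2}A_x(T_i)^Te_i-E\{A_x(T)^T\mu'(T)D^T\}(\hat\theta-\theta_0)\\&+E\{A_{x,2}(T)YX^{*T}\}(\hat\gamma-\gamma_0)+o_p(n^{-1/2}).\end{aligned}$$

In particular, $\|\hat\Psi(\cdot,\xi_0)\|_{L^2}=O_p(n^{-1/2})$. The first-order condition for $\hat\xi$ and the mean value theorem give

$$\hat\xi-\xi_0=-\Big(\int_{-1}^1GG^Tdx\Big)^{-1}\int_{-1}^1G(x)\hat\Psi(x,\xi_0)\,dx+o_p(n^{-1/2}).$$

Expand $\hat b\hat\gamma$ and average over the two assignments of $I_1$ and $I_2$. This gives

$$\hat\psi_J-\psi_{0J}=(2N)^{-1}\sum_{I_1\cup I_2}\iota_i+o_p(n^{-1/2}).$$

The vector $\iota$ is centered and square integrable, and $2N/n\to1$. The claim follows from the central limit theorem. □

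**Proof of Theorem 3.** The map $(Y,W,U,U^*)\mapsto(1-Y,-W,-U,-U^*)$ preserves the form of the model. We may therefore assume the first condition in (9).

Fix $(b_0,f_0)\in\mathcal M$ with $b_1<b_0<b_2$ and $1/4<f_0<1$. Put $q=g'(b_0W)$. Let $\mathcal L$ be the Hilbert space of $\mathbb R^2$-valued functions of $W$ with $\|a\|_{\mathcal L}^2=E\{\|a(W)\|^2/q\}<\infty$. Let $\mathcal N$ be the space of continuous $\nu$ on $[-1,1]$ with $\int\nu=\int u\nu=0$, and put

$$\mathcal G\nu=\int_{-1}^1(1,u)^Tg\{b_0(W+u)\}\nu(u)\,du.$$

Subtracting $g(b_0W)$ inside the integral shows that $\|\mathcal G\nu\|\le C_\nu q$. Hence $\mathcal G\nu\in\mathcal L$.

*The range of $\mathcal G$ is dense in $\mathcal L$.* Let $a=(a_1,a_2)^T$ be orthogonal to it. Put $z=e^{b_0W}$, and define signed measures on $(0,\infty)$ by

$$\sigma_j(\mathcal B)=E[a_j(W)zq^{-1}\mathbf 1\{z\in\mathcal B\}],\qquad j=1,2.$$

Since $z^2/q=z(1+z)^2$, the Cauchy–Schwarz inequality and (9) give

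$$\int e^{c'\sqrt z}\,|\sigma_j|(dz)<\infty\quad\text{for some }c'>0.\tag{A6}$$

The functions

$$F_j(u)=E[a_j(W)q^{-1}g\{b_0(W+u)\}]=\int\frac{e^{b_0u}}{1+ze^{b_0u}}\,\sigma_j(dz)$$

are holomorphic for $|\mathrm{Im}\,u|<\pi/b_0$. Orthogonality to $\mathcal G\mathcal N$ says that $F_1(u)+uF_2(u)$ is affine on $[-1,1]$, and hence on $\mathbb R$. It tends to zero as $u\to-\infty$, so it vanishes identically.

Put $m_{jl}=\int z^l\sigma_j(dz)$. If the moments of both measures of order less than $l$ vanish, then expanding the geometric series gives

$$0=F_1(u)+uF_2(u)=(-1)^le^{(l+1)b_0u}\{m_{1l}+um_{2l}+o(1)\},\qquad u\to-\infty.$$

By induction, all moments of $\sigma_1$ and $\sigma_2$ vanish. By (A6), the function $\lambda\mapsto\int\cos(\lambda\sqrt z)\sigma_j(dz)$ is holomorphic for $|\mathrm{Im}\,\lambda|<c'$. Its Taylor coefficients at zero vanish, so it is identically zero. Uniqueness of the cosine transform gives $\sigma_j=0$, and thus $a=0$.

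*Nearby models are indistinguishable.* Given $W$, the pair $(Y,U^*)$ takes four values. Put $(h_1,h_2)^T=\int(1,u)^Tg\{\beta(W+u)\}f(u)du$. The four probabilities are

$$h_1/2\pm h_2/4\quad(Y=1),\qquad(1-h_1)/2\mp h_2/4\quad(Y=0).$$

At $(b_0,f_0)$ each is at least $cq$, because $(2\pm u)/4\ge1/4$ on $[-1,1]$.

For $\nu\in\mathcal N$ and small $t>0$, the pair $(b_0+t,f_0+t\nu)$ belongs to $\mathcal M$. Let $P_t$ be the corresponding law of one observation. The change in $(h_1,h_2)^T$, divided by $t$, is bounded by $C_\nu(1+|W|)q$. As $t\to0$, it converges pointwise to $\dot h+\mathcal G\nu$, where

$$\dot h=\int(1,u)^T(W+u)g'\{b_0(W+u)\}f_0(u)\,du\in\mathcal L.$$

Since $(1+|W|)^2q$ is bounded, dominated convergence gives

$$\limsup_{t\downarrow0}t^{-2}\chi^2(P_t,P_0)\le C\|\dot h+\mathcal G\nu\|_{\mathcal L}^2,$$

where $C$ does not depend on $\nu$. By the density of the range, the right side can be made arbitrarily small. Pinsker's inequality now shows that, for every $L>0$, some $\nu\in\mathcal N$ satisfies

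$$\limsup_n\mathrm{TV}\big(P_{3L/\sqrt n}^{\,n},\,P_0^n\big)<1/2.\tag{A7}$$

*Failure at a fixed model.* Give $\mathcal M$ the complete metric $|\beta-\beta'|+\|f-f'\|_\infty$. For a positive integer $L$, let

$$\mathcal C_L=\{(\beta,f):P_{\beta,f}^n(|\hat\beta_n-\beta|>L/\sqrt n)\le1/4\text{ for all }n\ge L\}.$$

The law $P_{\beta,f}^n$ is continuous in total variation. Together with Fatou's lemma, this shows that each probability in the definition is lower semicontinuous in $(\beta,f)$. Hence $\mathcal C_L$ is closed.

If $\hat\beta_n$ were root-n consistent at every point, these sets would cover $\mathcal M$. By Baire's theorem, some $\mathcal C_L$ would contain a non-empty relatively open set. Mixing a point of that set slightly with $((b_1+b_2)/2,\,1/2)$ shows that it contains a point $(b_0,f_0)$ of the kind fixed above.

Take $\nu$ as in (A7). For large $n$, both $(b_0,f_0)$ and its perturbation with $t=3L/\sqrt n$ lie in $\mathcal C_L$. The event $\{|\hat\beta_n-b_0|\le L/\sqrt n\}$ has probability at least $3/4$ under the first and at most $1/4$ under the second. This contradicts (A7). □

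## References

- Alquier, P., and G. Biau. 2013. Sparse single-index model. *Journal of Machine Learning Research* 14: 243–80.
- Balabdaoui, F., P. Groeneboom, and K. Hendrickx. 2019. Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46: 517–44.
- Buzas, J. S. 1997. Instrumental variable estimation in nonlinear measurement error models. *Communications in Statistics: Theory and Methods* 26: 2861–77.
- Chamberlain, G. 1986. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32: 189–218.
- Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. 2018. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal* 21: C1–C68.
- Dai, R., H. Song, R. F. Barber, and G. Raskutti. 2022. Convergence guarantee for the sparse monotone single index model. *Electronic Journal of Statistics* 16: 4449–96.
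- Evdokimov, K. S., and A. Zeleneev. 2023. Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.
- Fan, J., and Y. Liao. 2014. Endogeneity in high dimensions. *The Annals of Statistics* 42: 872–917.
- Huang, Y., and C. Y. Wang. 2001. Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association* 96: 1469–82.
- Khan, S., and E. Tamer. 2010. Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78: 2021–42.
- Lewbel, A., and S. M. Schennach. 2007. A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics* 136: 189–211.
- Lin, W., R. Feng, and H. Li. 2015. Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. *Journal of the American Statistical Association* 110: 270–88.
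- Radchenko, P. 2015. High dimensional single index models. *Journal of Multivariate Analysis* 139: 266–82.
- Schennach, S. M. 2007. Instrumental variable estimation of nonlinear errors-in-variables models. *Econometrica* 75: 201–39.
- Stoyanov, J., and G. D. Lin. 2013. Hardy's condition in the moment problem for probability distributions. *Theory of Probability and Its Applications* 57: 699–708.
- Wang, L., and C. Hsiao. 2011. Method of moments estimation and identifiability of semiparametric nonlinear errors-in-variables models. *Journal of Econometrics* 165: 30–44.
- Xu, K., Y. Ma, and L. Wang. 2015. Instrument assisted regression for errors in variables models with binary response. *Scandinavian Journal of Statistics* 42: 104–17.
- Xue, L., and L. Wang. 2024. Instrumental variable method for regularized estimation in generalized linear measurement error models. *Econometrics* 12: 21.
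- Yatchew, A. 1997. An elementary estimator of the partial linear model. *Economics Letters* 57: 135–43.
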